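\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,algorithm,algpseudocode,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathbb{V}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\st}{st}

\title{Accelerated Oracle Complexities of Weak Proximal Methods\\ for Structured Convex Optimization}
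\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{weak proximal oracle} (WPO) for the convex problem $\min f+\R$ only has to do as well on a proximal subproblem as the minimizers of $f+\R$ do. Garber recently proved that methods which access $\R$ in this way cannot be accelerated in the worst case, even if first-order calls to $f$ are free. Up to logarithms, they need $\kappa=\beta/\alpha$ oracle calls for smooth $f$ and $G^2/(\alpha\epsilon)$ calls for nonsmooth $f$. We show that, in the same model, acceleration is possible for two broad families of problems, with an arbitrary regularizer and an arbitrary WPO.

If $f$ is smooth and strongly convex and the minimizer lies in a known set of doubling dimension $d$, then $\tilde O(\sqrt{\kappa d})$ calls suffice. For $s$-sparse solutions in $\reals^n$ this is $\tilde O(\sqrt{\kappa s\log n})$. This method makes a number of first-order calls that is exponential in $d$. If $f$ is a maximum of $p$ smooth convex functions and quadratic growth holds, then $\tilde O(G\sqrt{\log p/(\alpha\epsilon)}+\kappa)$ calls suffice, with polynomially many first-order calls and line searches.

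We also prove lower bounds for randomized methods in high dimension, for $2^d\ge\kappa$ and $p\ge G^2/(\alpha\epsilon)$. Both square-root terms are optimal up to logarithms whenever they improve on the known rates. In the first result, the exponential first-order cost is unavoidable, and strong convexity cannot be replaced by quadratic growth.
\end{abstract}

\section{Introduction}
This paper concerns the composite problem
\begin{align}\label{eq:prob}
 \min_{x\in\V}\{F(x):=f(x)+\R(x)\},
\end{align}
where $\V$ is a Euclidean space of dimension $n$, $f:\V\to\reals$ is convex, and $\R$ is proper, closed and convex. The set of minimizers $\mX^*$ is nonempty and the optimal value is $F^*$. We say that $F$ has $\alpha$-\emph{quadratic growth} if
\begin{align}\label{eq:qg}
 F(x)-F^*\ge\frac\alpha2\dist(x,\mX^*)^2\qquad\text{for all }x\in\V .
\end{align}
This holds, for instance, when $f$ is $\alpha$-strongly convex. We write $\beta\ge\alpha$ for a smoothness constant, $\kappa:=\beta/\alpha$, and $G$ for a bound on subgradients. The notation $\tilde O$ hides logarithms of $\kappa$, $1/\epsilon$, $G^2/(\alpha\epsilon)$ and the initial error.

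Evaluating the proximal map of $\R$ is often the expensive part of a first-order method for \eqref{eq:prob}. A line of work \cite{AHHL,GK,GW,GLS} replaces it with the following relaxation, which was named in \cite{GK}.

\begin{definition}[weak proximal oracle]\label{def:wpo}
A WPO for \eqref{eq:prob} is a map $\mA$ which, given $y\in\V$ and $\lambda>0$, returns a point $v=\mA(y,\lambda)$ such that
\[
 \lambda\norm{v-y}^2+\R(v)\le\lambda\norm{x^*-y}^2+\R(x^*)\qquad\text{for all }x^*\in\mX^* .
\]
\end{definition}

For a spectral regularizer with low-rank solutions, a truncated SVD implements a WPO. For a $0/1$ polytope with a vertex solution, one linear optimization call does. Under quadratic growth, $O(\kappa\log\frac1\epsilon)$ WPO calls suffice for smooth $f$, and $\tilde O(1+G^2/(\alpha\epsilon))$ calls suffice for nonsmooth $f$ \cite{Gar}. Exact oracles achieve the square roots of these quantities, through the accelerated proximal gradient method \cite{Nes} and, for constraints, through restarts of MOPES \cite{MOPES}.

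Garber \cite{Gar} showed that this gap cannot be closed in general. In his model $\R$ is hidden behind the oracle, while computation and first-order calls to $f$ are free. He proved lower bounds of order $\kappa$ and $G^2/(\alpha\epsilon)$, with a logarithmic loss for randomized methods.

His hard instances have little structure that a method can see. In the smooth ones, the minimizer is a vertex of the hidden set, but from the outside it is one of at least $2^{\Omega(\kappa)}$ well-separated points. The nonsmooth objectives contain a Euclidean norm in dimension of order $G^2/(\alpha\epsilon)$. In applications, one often knows the basis in which the solution is sparse, and nonsmoothness often comes from a maximum over a list of constraints or scenarios. This leads to the question studied here:
\begin{center}
\textit{Can structure in the solution or in the objective accelerate a WPO-based method,\\ with no further knowledge of the regularizer or of the oracle?}
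\end{center}

We show that it can in both regimes, and we determine by how much. We measure the structure of the solution as follows.

\begin{definition}[doubling dimension]\label{def:dim}
Let $\mS\subseteq\V$ have at least two points. A \emph{packing of $\mS$ at scale $\rho>0$} is a subset of $\mS$ whose pairwise distances lie in $[\rho,4\rho]$. Let $d(\mS)$ be the base-two logarithm of the largest size of a packing, over all scales.
\end{definition}

This agrees with the usual doubling dimension up to a constant factor. Our upper bounds hold for every WPO. Our lower bounds hold even for the following stronger oracle from \cite{Gar}.

\begin{definition}[restricted proximal oracle]\label{def:rpo}
Let $\widehat\mK$ be a closed subset of the domain of $\R$ that contains $\mX^*$. A restricted proximal oracle returns a minimizer of $\lambda\norm{v-y}^2+\R(v)$ over $v\in\widehat\mK$.
\end{definition}

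Table~\ref{tab:results} lists the results. For smooth strongly convex objectives they give, for \emph{every} solution class $\mS$ with $d=d(\mS)\ge\log_2\kappa$ and in sufficiently high ambient dimension, the complexity
\[
 \min\{\kappa,\sqrt{\kappa d}\}
\]
up to logarithmic factors. The bound of \cite{Gar} corresponds to the endpoint $d\approx\kappa$. In the nonsmooth case the same formula holds, with $G^2/(\alpha\epsilon)$ in place of $\kappa$ and the logarithm of the number of pieces in place of $d$, up to an additive $\tilde O(\kappa)$ for the curvature of the pieces.

\begin{table}[t]
\centering\small
\caption{Oracle complexities, omitting logarithms of $\kappa$, $1/\epsilon$ and $\Lambda:=G^2/(\alpha\epsilon)$. The new lower bounds assume $2^d\ge\kappa$, $p\ge\Lambda$, and high ambient dimension.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}X l l l@{}}
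\toprule
Setting & Upper bound & Lower bound & Source\\
\midrule
Smooth, quadratic growth & $\kappa$ & $\kappa$ & see \cite{Gar}\\
Smooth, strongly convex, $x^*\in\mS$ & $\sqrt{\kappa d}$ & $\min\{\kappa,\sqrt{\kappa d}\}$ & Thms.~\ref{thm:smooth}, \ref{thm:lbsmooth}(a)\\
The same, with at most $2^d/8$ first-order calls & & $\kappa$ & Thm.~\ref{thm:lbsmooth}(b)\\
Smooth, quadratic growth, $x^*\in\mS$ & & $\kappa$ & Thm.~\ref{thm:lbsmooth}(c)\\
\midrule
Nonsmooth, quadratic growth & $\Lambda$ & $\Lambda$ & \cite{Gar}\\
Maximum of $p$ smooth functions, quadratic growth & $\sqrt{\Lambda\log p}+\kappa$ & $\min\{\Lambda,\sqrt{\Lambda\log p}\}$ & Thms.~\ref{thm:nonsmooth}, \ref{thm:lbnonsmooth}\\
\bottomrule
\end{tabularx}
\end{table}

Our methods do not use momentum. They keep a convex set of possible queries, designed so that every legal answer of the oracle removes a whole ball around the point queried. They then query the \emph{Steiner point} of this set. Along a nested sequence of sets, the Steiner point travels little more than the Gaussian width of the first set, and structure makes this width small.

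This property of the Steiner point is due to Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS}. Mart\'inez-Rubio and Guzm\'an \cite{MG} and Loginov et al.\ \cite{Log} recently combined it with deep cuts to speed up first-order optimization over explicitly given sets such as the $\ell_1$ ball; see also \cite{BGMM}. Those works obtain their cuts from gradients of the function being minimized. The answers of a WPO need not be gradients of any function, and in our smooth result the candidate solutions form a nonconvex set. Our contributions are two ways of extracting deep cuts from a WPO (Lemmas~\ref{lem:cut} and~\ref{lem:stage}), and the matching lower bounds.

\subsection{Representative structured problems}\label{sec:examples}

\paragraph{Sparse and low-rank solutions.}
Let $\mS$ be the set of $s$-sparse vectors in $\reals^n$. By a volume argument, a packing has at most $9^s$ points in each coordinate subspace of dimension $s$, so $d(\mS)=O(s\log(en/s))$. Theorem~\ref{thm:smooth} then gives $\tilde O(\sqrt{\kappa s\log(en/s)})$ WPO calls. The regularizer need not be symmetric, and strong convexity is needed only along $2s$-sparse directions. For $n_1\times n_2$ matrices of rank at most $\ell$, the covering bound of \cite{CP}, applied to differences, gives $d=O(\ell(n_1+n_2))$.

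\paragraph{Vertex solutions over $0/1$ polytopes.}
Here a WPO call is one linear optimization call \cite{GW}. If $f$ is smooth and strongly convex and the optimum is a vertex with at most $s$ ones, then $\tilde O(\sqrt{\kappa s\log(en/s)})$ such calls suffice for every $0/1$ polytope.

\paragraph{Many constraints or scenarios.}
Worst-case objectives $\max_i f_i$ and exact penalties are covered by Theorem~\ref{thm:nonsmooth}. For example, consider the penalized semidefinite program
\[
 \min_{X\succeq0}\ \ip CX+\tau\max_{i\le p}|\ip{A_i}X-b_i| .
\]
Suppose it has quadratic growth and all its solutions have rank at most $\ell$. A WPO call is then a rank-$\ell$ eigendecomposition, and the number of calls grows as $\tilde O(\sqrt{\log(2p)/\epsilon})$, compared with $1/\epsilon$ in \cite{Gar}.

\medskip
These statements count oracle calls. Between calls, our nonsmooth method solves polynomially many explicit convex programs, and our smooth method enumerates a net of size exponential in $d$. We do not claim better running times.

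\subsection{Organization of the paper}
Section~\ref{sec:upper} proves a movement bound for Steiner points and uses it to obtain the two accelerated methods (Theorems~\ref{thm:smooth} and~\ref{thm:nonsmooth}). Section~\ref{sec:lower} gives one hiding construction (Theorem~\ref{thm:hide}) and derives all the lower bounds from it (Theorems~\ref{thm:lbsmooth} and~\ref{thm:lbnonsmooth}).

\section{Accelerated WPO-based Upper Bounds}\label{sec:upper}
In this section $\R$ is arbitrary, and $\mA$ is any oracle satisfying Definition~\ref{def:wpo}. The algorithms never evaluate $\R$. We write $\mB_r$ for the closed ball of radius $r$ around the origin, and $\xi$ for a standard Gaussian vector in $\V$. The \emph{Gaussian width} of a compact set $\mP$ is $\omega(\mP):=\E\max_{a\in\mP}\ip\xi a$. If $\mP$ is the convex hull of $p$ points lying in a ball of radius $G$, then the standard bound on Gaussian maxima gives
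\begin{align}\label{eq:width}
 \omega(\mP)\le G\sqrt{2\log p}.
\end{align}

\subsection{The Steiner point}
Fix a compact convex set $\mP$ of diameter $\Gamma$, a radius $r\ge0$, and $\gamma>0$. Put
\[
 L:=2\sqrt{\log(2+4\Gamma/\gamma)},\qquad \nu:=\frac1{(L+1)\gamma}.
\]
For a nonempty compact convex set $\mC\subseteq\mP\times\mB_r$, let
\[
 h_\mC(\xi):=\max_{(a,e)\in\mC}\{\ip\xi a-\nu\norm e^2\}.
\]
The convex function $h_\mC$ is differentiable almost everywhere. Wherever it is, the maximizer $(a(\xi),e(\xi))$ is unique: $a(\xi)=\nabla h_\mC(\xi)$, and the objective is strictly concave in $e$. Define
\[
 \st(\mC):=\E[a(\xi)+e(\xi)] .
\]
By convexity, $\st(\mC)=a+e$ for some $(a,e)\in\mC$.

When $r=0$ we regard $\mC$ as a subset of $\mP$, and $\st(\mC)$ is its classical Steiner point. In that case the next lemma is a form of the movement bound in \cite{BKLLS,MG}. The additional ball lets us handle curvature without paying for its Gaussian width, which depends on $n$. The definition is a variant of the functional Steiner point of \cite{Sel}.

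\begin{lemma}\label{lem:steiner}
Let $\mP\times\mB_r\supseteq\mC_1\supseteq\dots\supseteq\mC_T$ be nonempty compact convex sets such that $\norm{\st(\mC_{t+1})-\st(\mC_t)}\ge\gamma$ for all $t<T$. Then
\[
 T\le1+\frac{4(L+1)\,\omega(\mP)}\gamma+\frac{4r^2}{\gamma^2}.
\]
\end{lemma}

\begin{proof}
Fix $t<T$, and let $(a,e)$ and $(a',e')$ be the random maximizers for $\mC_t$ and $\mC_{t+1}$. The function $Y:=h_{\mC_t}-h_{\mC_{t+1}}$ is nonnegative and Lipschitz, and its gradient $a-a'$ has norm at most $\Gamma$. The Gaussian Poincar\'e inequality gives $(\E Y^2)^{1/2}\le\E Y+\Gamma$.

Let $\theta$ be a unit vector and $Z:=\ip\xi\theta$. We have $\E(Z-L)_+^2\le e^{-L^2/2}$. Gaussian integration by parts, the bound $Y\ge0$, and Cauchy--Schwarz give
\[
 \ip{\E(a-a')}\theta=\E[YZ]\le L\,\E Y+\E[Y(Z-L)_+]\le L\,\E Y+(\E Y+\Gamma)e^{-L^2/4}.
\]
By the choice of $L$, it follows that
\begin{align}\label{eq:movea}
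 \norm{\E(a-a')}\le(L+1)\E Y+\gamma/4 .
\end{align}
Since $(a',e')\in\mC_t$, the optimality condition for $(a,e)$ gives $\ip\xi{a-a'}+2\nu\ip e{e'-e}\ge0$. This is the inequality $Y\ge\nu\norm{e-e'}^2$, so
\begin{align}\label{eq:movee}
 \norm{\E(e-e')}^2\le(L+1)\gamma\,\E Y .
\end{align}
If $\E Y<\gamma/(4(L+1))$, then the norms in \eqref{eq:movea} and \eqref{eq:movee} are both less than $\gamma/2$, which contradicts the hypothesis. Hence $\E h_{\mC_t}$ decreases by at least $\gamma/(4(L+1))$ at each step. The lemma follows because $\E h_{\mC_1}\le\omega(\mP)$ and $\E h_{\mC_T}\ge-\nu r^2$.
\end{proof}

\subsection{The smooth case}
Suppose that $f$ is $\beta$-smooth on $\V$ and that a known set $\mS$ contains a minimizer $x^*$. Suppose also that
\begin{align}\label{eq:rsc}
 f\text{ is $\alpha$-strongly convex on every segment with endpoints in }\mS .
\end{align}
We do not need \eqref{eq:qg} in this subsection. For a candidate solution $u\in\mS$, define its \emph{test point}
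\[
 y(u):=u-\nabla f(u)/\alpha .
\]
After a call $v=\mA(y,\alpha/2)$, the candidate receives the score
\begin{align}
 \psi_{y,v}(u)&:=2\ip{y-y(u)}{v-u}-\norm{v-u}^2\label{eq:score}\\
 &\phantom{:}=\norm{y-y(u)}^2-\norm{y-v+\nabla f(u)/\alpha}^2 .\label{eq:score2}
\end{align}
We also use the Jensen gap $J(u,u'):=\frac12f(u)+\frac12f(u')-f(\frac{u+u'}2)$.

The next lemma shows that the true solution always has a nonnegative score. In contrast, a spread-out distribution of candidates has a negative average score whenever its mean test point is near the query, whatever the oracle answers. The averaging of monotonicity inequalities in its proof is a classical device of Minty \cite{Min}.

\begin{lemma}\label{lem:cut}
Let $y\in\V$ and $v=\mA(y,\alpha/2)$.
\begin{enumerate}
\item[(a)] $\psi_{y,v}(x^*)\ge0$.
\item[(b)] If $u$ is a random point of $\mS$ with finitely many values, then
\[
 \E\,\psi_{y,v}(u)\le\norm{y-\E y(u)}^2-\frac{\E f(u)-f(\E u)}\alpha .
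\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Optimality of $x^*$ gives $\R(v)-\R(x^*)\ge-\ip{\nabla f(x^*)}{v-x^*}$. Insert this into Definition~\ref{def:wpo} and divide by $\alpha/2$:
\[
 \norm{v-x^*}^2+2\ip{x^*-y}{v-x^*}-\frac2\alpha\ip{\nabla f(x^*)}{v-x^*}\le0 .
\]
This is the claim.

(b) Write $\bar u:=\E u$, $\bar y:=\E y(u)$, $V:=\E\norm{u-\bar u}^2$ and $W:=\E\ip{\nabla f(u)}{u-\bar u}$. Convexity gives $W\ge\E f(u)-f(\bar u)$. For an independent copy $u'$ of $u$, condition \eqref{eq:rsc} gives
\[
 W=\tfrac12\E\ip{\nabla f(u)-\nabla f(u')}{u-u'}\ge\tfrac\alpha2\E\norm{u-u'}^2=\alpha V .
\]
Since $\E\ip{y(u)-\bar y}{u-\bar u}=V-W/\alpha$, averaging \eqref{eq:score} yields
\[
 \E\,\psi_{y,v}(u)=2\ip{y-\bar y}{v-\bar u}-\norm{v-\bar u}^2+V-\frac{2W}\alpha
 \le\norm{y-\bar y}^2-\frac W\alpha .\qedhere
\]
\end{proof}

Algorithm~\ref{alg:smooth} works in stages, each with a scale $D$. Within a stage, call a pair $u,u'$ \emph{far} if $J(u,u')>\alpha D^2/128$. For a finite set $\mU\subseteq\mS$, let
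\[
 \mC(\mU):=\conv\left\{\tfrac12\bigl(y(u)+y(u')\bigr):\ u,u'\in\mU\text{ form a far pair}\right\}.
\]
Using only far pairs ensures that each point of $\mC(\mU)$ is the mean test point of a spread-out distribution.

\begin{algorithm}[t]
\caption{Accelerated weak proximal method for a known solution class}\label{alg:smooth}
\begin{algorithmic}[1]
\Require $\mS$, a point $c\in\mS$, a bound $D_0\ge\norm{c-x^*}$, $\alpha,\beta,\epsilon$, WPO $\mA$
\State $D\gets\sqrt\kappa D_0$
\While{$\beta D^2/2>\epsilon$}
 \State $\mS'\gets\{u\in\mS:\ \norm{u-c}\le D,\ \norm{\nabla f(u)-\nabla f(c)}\le\sqrt{\alpha\beta}\,D\}$
 \State $\mU\gets$ a finite set of candidates covering $\mS'$, as specified in \eqref{eq:net}
 \While{$\mU$ contains a far pair}
  \State $y\gets\st(\mC(\mU))$,\quad $v\gets\mA(y,\alpha/2)$
  \State $\mU\gets\{u\in\mU:\ \psi_{y,v}(u)\ge-D^2/256\}$
 \EndWhile
 \State $c\gets$ any point of $\mU$,\quad $D\gets D/2$
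\EndWhile
\State \Return $\mA(c-\nabla f(c)/\beta,\ \beta/2)$
\end{algorithmic}
\end{algorithm}

We now specify the candidates. Let $\eta:=D/(10^4\kappa^{3/2})$. Any subset of $\mS$ of diameter at most $4\rho$ splits into at most $2^{d}$ parts of diameter at most $2\rho$, where $d=d(\mS)$. To see this, take a maximal $\rho$-separated subset, which is a packing, and assign each point to its nearest member. Repeating this $\lceil\log_2(2D/\eta)\rceil$ times gives an $\eta$-net $\mathcal N$ of $\mS\cap(c+\mB_D)$, contained in that set, with $|\mathcal N|\le(2\kappa)^{O(d)}$. The net is built without reference to $f$. We take
\begin{align}\label{eq:net}
 \mU:=\{u\in\mathcal N:\ \norm{\nabla f(u)-\nabla f(c)}\le\sqrt{\alpha\beta}\,D+\beta\eta\}.
\end{align}
By smoothness, every point of $\mS'$ is within $\eta$ of a point of $\mU$.

\begin{theorem}\label{thm:smooth}
Let $f$ be convex and $\beta$-smooth. Let $\mS$ contain a minimizer of \eqref{eq:prob}, let $d=d(\mS)$, and assume \eqref{eq:rsc}. For every $\R$ and every WPO, Algorithm~\ref{alg:smooth} returns $\widehat x$ with $F(\widehat x)-F^*\le\epsilon$ after
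\[
 O\left(\sqrt{\kappa d}\,\log(2\kappa)\,\log\Bigl(2+\frac{\kappa\beta D_0^2}\epsilon\Bigr)\right)
\]
WPO calls. It evaluates $f$ and $\nabla f$ at $(2\kappa)^{O(d)}\log(2+\kappa\beta D_0^2/\epsilon)$ points.
\end{theorem}

\begin{proof}
We show by induction that $x^*\in\mS'$ at every stage, that is,
\begin{align}\label{eq:inv}
 \norm{c-x^*}\le D,\qquad\norm{\nabla f(c)-\nabla f(x^*)}\le\sqrt{\alpha\beta}\,D .
\end{align}
Initially this follows from $D=\sqrt\kappa D_0$ and smoothness. Consider a stage in which \eqref{eq:inv} holds, and let $u^*$ be an initial candidate within $\eta$ of $x^*$. The test points of $x^*$ and of all candidates lie within distance
\begin{align}\label{eq:radius}
 D+\sqrt\kappa D+\kappa\eta\le3\sqrt\kappa D
\end{align}
of $y(c)$. By convexity, so does every query $y$ of the stage.

\emph{The candidate $u^*$ is never removed.} Let $N_1(u)$ and $N_2(u)$ be the two norms in \eqref{eq:score2}. Lemma~\ref{lem:cut}(a) says that $N_2(x^*)\le N_1(x^*)$. Moving from $x^*$ to $u^*$ changes $N_1$ by at most $2\kappa\eta$ and $N_2$ by at most $\kappa\eta$. Hence $N_2(u^*)\le N_1(u^*)+3\kappa\eta$. Also, $N_1(u^*)\le6\sqrt\kappa D$ by \eqref{eq:radius}. Therefore
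\[
 \psi_{y,v}(u^*)\ge-3\kappa\eta\,(12\sqrt\kappa D+3\kappa\eta)\ge-37\kappa^{3/2}\eta D\ge-D^2/256 .
\]

\emph{Each call moves the Steiner point.} Let $\mU^+$ be the set of survivors after a query $y$, and let $y'\in\mC(\mU^+)$. Then $y'=\E y(u)$, where $u$ is drawn by first choosing a far pair in $\mU^+$ from some distribution and then choosing one of its two members uniformly. By Jensen's inequality, $f(\E u)$ is at most the expected value of $f$ at the midpoint of the pair. Thus $\E f(u)-f(\E u)\ge\alpha D^2/128$. Lemma~\ref{lem:cut}(b) and the survival rule give
\[
 \norm{y-y'}^2\ge\frac{D^2}{128}-\frac{D^2}{256}=\Bigl(\frac D{16}\Bigr)^2 .
\]
In particular, the next query of the stage, if there is one, is at distance at least $D/16$ from $y$.

Apply Lemma~\ref{lem:steiner} with $r=0$, $\gamma=D/16$, and $\mP$ the convex hull of the test points of the initial candidates. By \eqref{eq:radius} and \eqref{eq:width}, we have $\Gamma\le6\sqrt\kappa D$ and $\omega(\mP)=O(D\sqrt{\kappa d\log(2\kappa)})$. So the stage makes $O(\sqrt{\kappa d}\log(2\kappa))$ WPO calls. It evaluates $f$ and $\nabla f$ only at $c$, at net points, and at midpoints of pairs of net points.

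\emph{The scale halves.} At the end of the stage, the new center $c^+$ and $u^*$ do not form a far pair. For all $u,u'\in\mS$ we have
\[
 J(u,u')\ge\frac\alpha8\norm{u-u'}^2,\qquad J(u,u')\ge\frac1{8\beta}\norm{\nabla f(u)-\nabla f(u')}^2 .
\]
The first inequality follows from \eqref{eq:rsc}. For the second, let $z$ be the midpoint and sum the standard inequality
\[
 f(x)\ge f(z)+\ip{\nabla f(z)}{x-z}+\tfrac1{2\beta}\norm{\nabla f(x)-\nabla f(z)}^2
\]
over $x\in\{u,u'\}$. It follows that $\norm{c^+-u^*}\le D/4$ and $\norm{\nabla f(c^+)-\nabla f(u^*)}\le\sqrt{\alpha\beta}D/4$. Since $\eta\le D/4$ and $\beta\eta\le\sqrt{\alpha\beta}D/4$, condition \eqref{eq:inv} holds for $c^+$ and $D/2$.

\emph{The output.} Smoothness, Definition~\ref{def:wpo} and convexity give, in this order,
\begin{align*}
 F(\widehat x)&\le f(c)+\ip{\nabla f(c)}{\widehat x-c}+\tfrac\beta2\norm{\widehat x-c}^2+\R(\widehat x)\\
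 &\le f(c)+\ip{\nabla f(c)}{x^*-c}+\tfrac\beta2\norm{x^*-c}^2+\R(x^*)\le F^*+\tfrac\beta2D^2 .
\end{align*}
The last term is at most $\epsilon$, and there are $O(\log(2+\kappa\beta D_0^2/\epsilon))$ stages.
\end{proof}

\subsection{The nonsmooth case}
We now assume quadratic growth \eqref{eq:qg}. The minimizer need not be unique or structured. The relevant set is the approximate subdifferential
\[
 \partial_\delta f(c):=\{g:\ f(x)\ge f(c)+\ip g{x-c}-\delta\ \text{ for all }x\}.
\]
Algorithm~\ref{alg:stage} looks for a direction along which every element of this set predicts descent, in the spirit of the $\epsilon$-subgradient method \cite{BM}. Its final weights are an accuracy certificate in the sense of \cite{NOR}. In the algorithm, to \emph{impose} a constraint on $g'$ means to keep only the pairs $(a,e)\in\mC$ for which $g'=a+e$ satisfies it.

\begin{algorithm}[t]
\caption{One stage of the accelerated nonsmooth weak proximal method}\label{alg:stage}
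\begin{algorithmic}[1]
\Require $c$, $\Delta\ge F(c)-F^*$, $\alpha$, WPO $\mA$, and $\mP,r$ with $\partial_{\Delta/8}f(c)\subseteq\mP+\mB_r$
\State $\delta\gets\Delta/8$,\ \ $D\gets\sqrt{2\Delta/\alpha}$,\ \ $\lambda\gets\delta/D^2$,\ \ $\gamma\gets\delta/(2D)$,\ \ $\mC\gets\mP\times\mB_r$,\ \ $t\gets0$
\While{$\mC\ne\emptyset$}
 \State $g\gets\st(\mC)$
 \State find $x\in c+\mB_D$ maximizing $q(x):=f(c)+\ip g{x-c}-f(x)$ up to $\delta/2$
 \If{$q(x)\ge3\delta/2$}
  \State impose $f(c)+\ip{g'}{x-c}-f(x)\le\delta$ \Comment{objective cut}
 \Else
  \State $t\gets t+1$,\ \ $v_t\gets\mA(c-g/(2\lambda),\lambda)$,\ \ $b_t\gets\ip g{v_t-c}+\lambda\norm{v_t-c}^2$
  \State impose $\ip{g'}{v_t-c}\ge b_t+2\delta$ \Comment{oracle cut}
 \EndIf
\EndWhile
\State $\mG\gets$ the set of $g'\in\mP+\mB_r$ that satisfy all objective cuts
\State find $(\bar v,\bar b)\in\conv\{(v_i,b_i):i\le t\}$ with $\ip{g'}{\bar v-c}<\bar b+2\delta$ for all $g'\in\mG$
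\State $\theta^*\gets$ a minimizer of $\phi(\theta):=f(c+\theta(\bar v-c))-\theta(\bar b+3\delta)$ over $[0,1]$
\State \Return $c^+:=c+\theta^*(\bar v-c)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stage}
Assume \eqref{eq:qg}, and let $F(c)-F^*\le\Delta$ with $\Delta>0$. Suppose $\partial_{\Delta/8}f(c)\subseteq\mP+\mB_r$, where $\mP$ is compact and convex with diameter $\Gamma$. Then Algorithm~\ref{alg:stage} is well defined and $F(c^+)-F^*\le7\Delta/8$. The number of iterations of its loop, and hence of WPO calls, is
\[
 O\left(1+\frac{\omega(\mP)}{\sqrt{\alpha\Delta}}\sqrt{\log\Bigl(2+\frac\Gamma{\sqrt{\alpha\Delta}}\Bigr)}+\frac{r^2}{\alpha\Delta}\right).
\]
\end{lemma}

\begin{proof}
\emph{The number of iterations.} If $g'$ satisfies an objective cut made at $g$, then $\ip{g-g'}{x-c}\ge\delta/2$, so $\norm{g-g'}\ge\gamma$. If $g'$ satisfies an oracle cut made at $g$, then $v_t\ne c$ and
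\[
 \ip{g'-g}{v_t-c}\ge2\delta+\lambda\norm{v_t-c}^2\ge2\sqrt{2\delta\lambda}\,\norm{v_t-c}\ge\gamma\norm{v_t-c}.
\]
So consecutive Steiner points are at least $\gamma=\sqrt{\alpha\Delta}/(16\sqrt2)$ apart, and Lemma~\ref{lem:steiner} gives the stated count.

\emph{The certificate.} Every element of $\partial_\delta f(c)$ satisfies all objective cuts. Thus $\mG$ is a nonempty compact convex set containing $\partial_\delta f(c)$. When the loop ends, no point of $\mG$ satisfies all oracle cuts. Hence $t\ge1$ and
\[
 \max_{g'\in\mG}\ \min_{i\le t}\ \{\ip{g'}{v_i-c}-b_i-2\delta\}<0 .
\]
By the minimax theorem, the required pair $(\bar v,\bar b)$ exists.

Let $x^*$ be the minimizer nearest to $c$. By \eqref{eq:qg}, $\norm{x^*-c}\le D$. Whenever the WPO is called, $q\le2\delta$ on $c+\mB_D$, and in particular at $x^*$. Definition~\ref{def:wpo} then gives
\[
 b_i+\R(v_i)\le\ip g{x^*-c}+\lambda D^2+\R(x^*)\le F^*-f(c)+3\delta .
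\]
Using convexity of $\R$ and $\Delta=8\delta$, we obtain
\[
 \R(\bar v)\le F^*-f(c)+\Delta-(\bar b+3\delta),\qquad\R(c)\le F^*-f(c)+\Delta .
\]
A second use of convexity gives
\begin{align}\label{eq:descent}
 F(c^+)-F^*\le\Delta+\phi(\theta^*)-\phi(0).
\end{align}

\emph{The line search.} It remains to show that $\phi(0)-\phi(\theta^*)\ge\delta$. Suppose not. By optimality of $\theta^*$, there is $g'\in\partial f(c^+)$ such that the slope $\tau:=\ip{g'}{\bar v-c}-\bar b-3\delta$ satisfies $\tau(\theta-\theta^*)\ge0$ for all $\theta\in[0,1]$. In particular, $\tau\theta^*\le0$ and $\tau\ge\tau\theta^*$. The linearization error of $g'$ at $c$ is
\[
 0\le f(c)-f(c^+)-\ip{g'}{c-c^+}=\phi(0)-\phi(\theta^*)+\tau\theta^*<\delta .
\]
The upper bound shows that $g'\in\partial_\delta f(c)\subseteq\mG$, so $\tau<-\delta$ by the choice of $(\bar v,\bar b)$. The lower bound shows that $\tau\ge\tau\theta^*>-\delta$. This is a contradiction, and \eqref{eq:descent} completes the proof.
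\end{proof}

Now let $f=\max_{i\le p}f_i$, where $p\ge2$ and each $f_i$ is convex and $\beta$-smooth. A first-order call returns the values and gradients of the pieces at one point. Given $x_{\rm in}$ and $\Delta_0\ge F(x_{\rm in})-F^*$, the full method starts from $c=x_{\rm in}$ and $\Delta=\Delta_0$. While $\Delta>\epsilon$, it runs Algorithm~\ref{alg:stage} with
\begin{align}\label{eq:Pr}
 \mP:=\conv\{\nabla f_i(c):i\le p\},\qquad r:=\sqrt{\beta\Delta}/2,
\end{align}
and replaces $(c,\Delta)$ by $(c^+,7\Delta/8)$.

\begin{theorem}\label{thm:nonsmooth}
Let $f$ be a maximum of $p\ge2$ convex $\beta$-smooth functions $f_i$, and assume \eqref{eq:qg}. Suppose that $\norm{\nabla f_i(x)}\le G$ for all $i$ whenever $F(x)-F^*\le\Delta_0$. For every $\R$ and every WPO, the method above returns $\widehat x$ with $F(\widehat x)-F^*\le\epsilon$ after
\[
 O\left(\frac G{\sqrt{\alpha\epsilon}}\sqrt{\log p\cdot\log\Bigl(2+\frac{G^2}{\alpha\epsilon}\Bigr)}+\kappa\log\Bigl(2+\frac{\Delta_0}\epsilon\Bigr)\right)
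\]
WPO calls. Apart from one line search per stage, the number of first-order calls is at most $O(\kappa^2+G^2/(\alpha\epsilon))$ times this bound.
\end{theorem}

\begin{proof}
We first check that \eqref{eq:Pr} is admissible. Let $g\in\partial_\delta f(c)$, let $\theta$ be a unit vector, and let $s>0$. Then
\[
 s\ip g\theta-\delta\le f(c+s\theta)-f(c)\le s\max_i\ip{\nabla f_i(c)}\theta+\frac{\beta s^2}2 .
\]
The choice $s=\sqrt{2\delta/\beta}$ gives $\ip g\theta\le\max_i\ip{\nabla f_i(c)}\theta+\sqrt{2\beta\delta}$. For $\delta=\Delta/8$, the right-hand side is the support function of $\mP+\mB_r$. Hence $g\in\mP+\mB_r$.

By Lemma~\ref{lem:stage} and induction, every center satisfies $F(c)-F^*\le\Delta\le\Delta_0$. So $\Gamma\le2G$, and $\omega(\mP)\le G\sqrt{2\log p}$ by \eqref{eq:width}. A stage with $\Delta>\epsilon$ therefore has
\[
 O\left(\kappa+\frac G{\sqrt{\alpha\Delta}}\sqrt{\log p\cdot\log\Bigl(2+\frac{G^2}{\alpha\epsilon}\Bigr)}\right)
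\]
iterations. There are $O(\log(2+\Delta_0/\epsilon))$ stages, and the sum of $\Delta^{-1/2}$ over them is $O(\epsilon^{-1/2})$. This proves the WPO bound.

Finally, $q$ is concave and $(2G+r+\beta D)$-Lipschitz on $c+\mB_D$. The projected subgradient method maximizes it up to $\delta/2$ in $O((2G+r+\beta D)^2D^2/\delta^2)=O(\kappa^2+G^2/(\alpha\Delta))$ steps.
\end{proof}

\begin{remark}[computing the Steiner point]
Exact expectations are not needed. Define $\st$ with $\gamma/2$ in place of $\gamma$, and let $g$ be the average of $N$ independent samples of $a(\xi)+e(\xi)$. By Chebyshev's inequality, $\norm{g-\st(\mC)}\le\gamma/2$ except with probability $4(\Gamma+2r)^2/(N\gamma^2)$. Each cut excludes an open ball of radius $\gamma$ around the point actually used. So consecutive exact Steiner points remain $\gamma/2$ apart, and Lemma~\ref{lem:steiner} applies. Polynomially many samples thus preserve the bound of Theorem~\ref{thm:nonsmooth} with high probability. Each sample is the solution of a convex quadratic program with one ball constraint and $p+n$ variables.
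\end{remark}

\section{Randomized Lower Bounds}\label{sec:lower}
In this section $\R$ is the indicator of a compact convex set, accessed only through a restricted proximal oracle (Definition~\ref{def:rpo}). A method may be randomized and may compute without limit. Its budget of calls holds for every outcome of its randomness, and an infeasible output has infinite error.

We follow \cite{Gar} in surrounding a hidden optimum with other points that the oracle prefers. In his randomized construction an answer reveals a hidden sign. Here an answer only excludes one of $k$ symbols at one position of a hidden string, and the choice of $k$ produces the square-root trade-off.

\subsection{The construction}
Let $\mB$ be the ball of radius $4$ around the origin of a Euclidean space $\V_0$, and let $u_1,\dots,u_M\in\mB$ have pairwise distances at least $1$. Fix integers $m\ge1$, $k\ge2$ and $N\ge mk$. We work in $\V_0\times\reals^N$, write its points as $w=(x,z)$, and label $mk$ of the basis vectors of $\reals^N$ as $e_{i,a}$ with $i\in[m]$ and $a\in[k]$. Define
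\[
 z^{i,a}:=\frac14\Bigl(\frac1{k-1}\sum_{b\ne a}e_{i,b}-e_{i,a}\Bigr),\qquad
 \zeta_\sigma:=\sum_{i=1}^me_{i,\sigma_i}\quad\text{for }\sigma\in[k]^m .
\]
The vectors $z^{i,a}$ all have the same norm, which is less than $1/2$. Moreover,
\begin{align}\label{eq:z}
 \sum_az^{i,a}=0,\qquad\norm{\zeta_\sigma}=\sqrt m,\qquad
 \ip{\zeta_\sigma}{z^{i,a}}=\frac1{4(k-1)}\ \text{ if }a\ne\sigma_i .
\end{align}
An instance is determined by an index $j\in[M]$ and a string $\sigma\in[k]^m$. Set
\[
 w^*:=(u_j,0),\qquad\widehat\mK:=\{w^*\}\cup\bigl(\mB\times\{z^{i,a}:a\ne\sigma_i\}\bigr),\qquad\mK:=\conv\widehat\mK .
\]
We call the points of $\widehat\mK$ other than $w^*$ \emph{decoys}. The regularizer is the indicator of $\mK$. The oracle returns a point of $\widehat\mK$ nearest to the query, breaking ties in favor of decoys and then by a fixed order of the pairs $(i,a)$. This is a restricted proximal oracle whenever $w^*$ is the unique minimizer.

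\begin{theorem}[geometric lower bound]\label{thm:hide}
Consider a randomized method that makes at most $T$ oracle calls, where $T+1\le mk/8$. Suppose that one of the following holds.
\begin{enumerate}
\item[(A)] The instances are those with $j=\iota(\sigma)$, for a fixed injection $\iota:[k]^m\to[M]$, and they share one objective $f$.
\item[(B)] All pairs $(j,\sigma)$ are allowed, they share one objective $f$, and $T+1\le M/4$.
\item[(C)] All pairs $(j,\sigma)$ are allowed, and the values and gradients of the objective agree with those of a fixed function $f_0$ wherever $\norm{x-u_j}\ge1/2$. The method makes at most $Q$ first-order calls, and $T+Q+1\le M/4$.
\end{enumerate}
Then on some fixed instance, the output $(\widehat x,\widehat z)$ satisfies $\norm{\widehat x-u_j}\ge1/2$ with probability at least $1/4$.
\end{theorem}

\begin{proof}
Fix the random bits of the method and draw an allowed instance uniformly. It suffices to prove the probability bound over this draw.

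\emph{One oracle call.} Let the query be $(y_1,y_2)$, and let $x$ be the projection of $y_1$ onto $\mB$. Order the pairs $(i,a)$ by decreasing $\ip{y_2}{z^{i,a}}$, using the fixed order for ties. The nearest decoy is $(x,z^{i,a})$, where $(i,a)$ is the first pair with $a\ne\sigma_i$. It can be found by asking the questions ``is $\sigma_i=a$?'' in this order, until the first negative answer.

Say that $\sigma$ is \emph{confirmed} once all $m$ pairs $(i,\sigma_i)$ have been asked. By \eqref{eq:z}, each $i$ has a pair with $\ip{y_2}{z^{i,a}}\ge0$. Hence, if $\sigma$ is not confirmed after these questions, the nearest decoy $(x,z)$ has $\ip{y_2}z\ge0$. If also $\norm{x-u_j}\ge1/2$, then
\[
 \norm{y_1-x}^2+\norm{y_2-z}^2<\norm{y_1-x}^2+\norm{x-u_j}^2+\norm{y_2}^2\le\norm{y_1-u_j}^2+\norm{y_2}^2 ,
\]
and the oracle returns this decoy.

\emph{A modified experiment.} Run the method, within its budgets, against an oracle that always returns the nearest decoy. In case (C), answer first-order calls using $f_0$. The \emph{probes} are the points $x$ arising from oracle calls, the output block $\widehat x$, and, in case (C), the first blocks of the first-order queries. A probe is a \emph{hit} if its distance from $u_j$ is less than $1/2$. If there is no hit and $\sigma$ is never confirmed, then the modified and the real experiments coincide, and $\norm{\widehat x-u_j}\ge1/2$.

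Each probe is at distance less than $1/2$ from at most one of $u_1,\dots,u_M$. In cases (B) and (C), the modified experiment is independent of $j$, so a hit has probability at most $1/4$. In case (A), whenever a probe is that close to a point $u_{\iota(\sigma')}$, we also ask the pairs $(i,\sigma_i')$ until the first negative answer. A hit then forces confirmation. In all cases, at most $2T+1$ questions receive a negative answer.

\emph{Confirmation is unlikely.} Continue asking questions after the experiment until $\sigma$ is confirmed. Let $N_i$ be the number of distinct wrong symbols asked at position $i$ before $\sigma_i$ is asked. Suppose position $i$ is unresolved and $\ell$ of its symbols have been excluded. Conditional on the entire history, a new question at that position succeeds with probability $1/(k-\ell)$. Hence $N_1,\dots,N_m$ are independent and uniform on $\{0,\dots,k-1\}$, and their sum is symmetric about $m(k-1)/2$.

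Confirmation during the experiment requires $\sum_iN_i\le2T+1<m(k-1)/2$, which has probability at most $1/2$. So with probability at least $1/4$ there is neither a hit nor a confirmation.
\end{proof}

Suppose $w^*$ is the unique minimizer and \eqref{eq:qg} holds. Then the conclusion of Theorem~\ref{thm:hide} implies
\begin{align}\label{eq:gap}
 \E[F(\widehat w)-F^*]\ge\alpha/32 .
\end{align}
For $\rho>0$, we may replace $\widehat\mK$ by $\rho\widehat\mK$ and $f$ by $\rho^2f(\cdot/\rho)$. This preserves $\alpha$ and $\beta$, multiplies gradients by $\rho$, and multiplies errors by $\rho^2$.

Both lower bounds below use the same choice of parameters. Let $c_0:=43008^{-2}$. For sufficiently large $\Lambda$ and for $H\ge\log_2\Lambda$, set
\begin{align}\label{eq:mk}
 m:=\min\left\{\Bigl\lfloor\frac H{\log_2\Lambda}\Bigr\rfloor,\Bigl\lfloor\frac{c_0\Lambda}4\Bigr\rfloor\right\},\qquad
 k:=\Bigl\lfloor\sqrt{c_0\Lambda/m}\Bigr\rfloor .
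\end{align}
Then $2\le k\le\Lambda$, and
\begin{align}\label{eq:mkprop}
 k^m\le2^H,\qquad mk^2\le c_0\Lambda,\qquad mk=\Omega\Bigl(\min\bigl\{\Lambda,\sqrt{\Lambda H/\log\Lambda}\bigr\}\Bigr).
\end{align}

\subsection{The lower bounds}

\begin{theorem}[the smooth case]\label{thm:lbsmooth}
Let $\kappa=\beta/\alpha$ exceed an absolute constant. Let $\mS\subseteq\V_0$ be any set with $d:=d(\mS)\ge\log_2\kappa$, and let $\rho$ be the scale of a largest packing. Consider instances in $\V_0\times\reals^N$, $N\ge\kappa$, with convex $\beta$-smooth $f$ and a unique minimizer, which lies in $\mS\times\{0\}$. The following hold for randomized methods that guarantee expected error less than $\alpha\rho^2/32$.
\begin{enumerate}
\item[(a)] There is a fixed $\alpha$-strongly convex $f$, known to the method, for which
\[
 \Omega\Bigl(\min\bigl\{\kappa,\sqrt{\kappa d/\log\kappa}\bigr\}\Bigr)
\]
restricted proximal calls are necessary.
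\item[(b)] A method that handles all $\alpha$-strongly convex $f$ with at most $2^d/8$ first-order calls needs $\Omega(\kappa)$ restricted proximal calls.
\item[(c)] If only \eqref{eq:qg} is assumed, then $\Omega(\kappa)$ restricted proximal calls are necessary, even for a fixed known quadratic $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
After a translation and a rescaling, the packing provides points $u_1,\dots,u_M$ as in the construction, with $M=2^d\ge\kappa$. In all three parts we will have $mk^2\le c_0\kappa$.

For (a) and (b), let
\[
 f_0(x,z):=\alpha\norm x^2+\frac\beta4\norm z^2=\frac12\norm{\Sigma w}^2,\qquad
 \Sigma(x,z):=\bigl(\sqrt{2\alpha}\,x,\sqrt{\beta/2}\,z\bigr).
\]
We make $w^*$ optimal by adding a small bump around it. With $h:=256\alpha k$, define
\[
 B_{j,\sigma}(w):=h\ip{\zeta_\sigma}z\,\bigl(1-\norm{q}^2\bigr)_+^3,\qquad
 q:=\sqrt{2/\alpha}\;\Sigma\bigl(w-(u_j,0)\bigr).
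\]
This function is $C^2$. It vanishes, together with its first two derivatives, wherever $\norm{x-u_j}\ge1/2$. In particular, bumps with different indices $j$ do not overlap.

For a unit vector $\theta$ and $s:=(1-\norm q^2)_+$, the Hessian of $q\mapsto\ip\theta qs^3$ is
\[
 -6s^2\bigl(\theta q^\top+q\theta^\top+\ip\theta qI\bigr)+24s\ip\theta q\,qq^\top ,
\]
which has norm at most $42$. As a function of $q$, the bump is $h\sqrt{m/\kappa}$ times a function of this form. As a function of $\Sigma w$, its Hessian therefore has norm at most
\[
 42\,h\sqrt{\frac m\kappa}\cdot\frac2\alpha=21504\sqrt{\frac{mk^2}\kappa}\le\frac12 .
\]
Let $f$ be the sum of $f_0$ and any family of bumps with distinct indices $j$. Then $\frac12\Sigma^2\preceq\nabla^2f\preceq\frac32\Sigma^2$. Since $\kappa\ge4$, the function $f$ is $\alpha$-strongly convex and $\beta$-smooth.

If $B_{j,\sigma}$ belongs to the family, then $\nabla f(w^*)=(2\alpha u_j,h\zeta_\sigma)$. By \eqref{eq:z}, every decoy $w=(x,z)$ of the instance $(j,\sigma)$ satisfies
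\begin{align}\label{eq:opt}
 \ip{\nabla f(w^*)}{w-w^*}\ge2\alpha\ip{u_j}{x-u_j}+\frac h{4k}\ge-64\alpha+64\alpha=0 .
\end{align}
So $w^*$ is the unique minimizer of $f$ over $\mK$.

(a) Choose $m,k$ by \eqref{eq:mk} with $\Lambda=\kappa$ and $H=d$. By \eqref{eq:mkprop}, there is an injection $\iota:[k]^m\to[M]$. Let $f:=f_0+\sum_{\sigma'}B_{\iota(\sigma'),\sigma'}$, which is the same function for all instances. Theorem~\ref{thm:hide}(A) and \eqref{eq:gap} show that more than $mk/8-1$ calls are necessary, and \eqref{eq:mkprop} gives the claim.

(b) Take $k=2$ and $m=\lfloor c_0\kappa/4\rfloor$, and give the instance $(j,\sigma)$ the objective $f_0+B_{j,\sigma}$. If $T+1\le m/4$ and $Q\le M/8$, then $T+Q+1\le M/4$. So Theorem~\ref{thm:hide}(C) and \eqref{eq:gap} apply.

(c) Keep $k$ and $m$ as in (b), and let $f(x,z):=\frac\beta2\norm z^2$. Any $w=(x,z)\in\mK$ can be written as $(1-\theta)w^*+\theta w'$, where $\theta\in[0,1]$ and $w'$ is a convex combination of decoys. Then $\norm{w-w^*}^2\le65\theta^2$, and $\ip{\zeta_\sigma}z=\theta/4$ by \eqref{eq:z}. Therefore
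\[
 f(w)-f(w^*)\ge\frac{\beta\theta^2}{32m}\ge\frac\beta{2080m}\norm{w-w^*}^2\ge\frac\alpha2\norm{w-w^*}^2 .
\]
So \eqref{eq:qg} holds with the unique minimizer $w^*$, and Theorem~\ref{thm:hide}(B) and \eqref{eq:gap} apply.
\end{proof}

\begin{remark}[sparse solutions]
Let $n$ be at least a large constant times $\max\{\kappa,s\}$. Let $\mS$ consist of the $s$-sparse vectors supported on the first $\lfloor n/2\rfloor$ coordinates of $\reals^n$. The basis vectors give $2^d\ge\kappa$, and constant-weight codes give $d=\Omega(s\log(n/s))$. Combine Theorems~\ref{thm:smooth} and~\ref{thm:lbsmooth}(a) with the known $\tilde O(\kappa)$ upper bound. The WPO complexity of smooth strongly convex problems with $s$-sparse solutions is then
\[
 \min\bigl\{\kappa,\sqrt{\kappa s\log(n/s)}\bigr\},
\]
up to logarithms of $\kappa$ and of the relative accuracy. By part (b), using $o(\kappa)$ WPO calls requires $(n/s)^{\Omega(s)}$ first-order calls. In these lower bounds $\R$ is not symmetric, and the answers of the oracle need not be sparse.
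\end{remark}

\begin{theorem}[the nonsmooth case]\label{thm:lbnonsmooth}
Let $\Lambda:=G^2/(\alpha\epsilon)$ exceed an absolute constant, and let $p\ge\Lambda$. In dimension $O(\Lambda)$, there is a fixed maximum $f$ of at most $p$ quadratics, each with Hessian $\alpha I$, with the following property. Consider the instances with objective $f$ whose minimizer is $1$-sparse and on whose feasible set all pieces have gradients of norm at most $G$. Every randomized method that guarantees expected error at most $\epsilon$ on these instances needs
\[
 \Omega\Bigl(\min\bigl\{\Lambda,\sqrt{\Lambda\log p/\log\Lambda}\bigr\}\Bigr)
\]
restricted proximal calls, even if it knows $f$ and its pieces.
\end{theorem}

\begin{proof}
Choose $m,k$ by \eqref{eq:mk} with $H=\log_2p$. Let $N:=mk$ and $M:=\lceil\Lambda\rceil$, and let $u_1,\dots,u_M$ be the standard basis of $\V_0=\reals^M$. With $h:=256\alpha k$, define
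\[
 f(w):=\max_{\sigma'\in[k]^m}\Bigl\{\frac\alpha2\norm w^2+h\ip{\zeta_{\sigma'}}z\Bigr\}.
\]
This function is $\alpha$-strongly convex and has $k^m\le p$ pieces. All pieces are active at $w^*$, so $g^*:=(\alpha u_j,h\zeta_\sigma)\in\partial f(w^*)$. As in \eqref{eq:opt}, $\ip{g^*}{w-w^*}\ge0$ for every decoy $w$. Hence $w^*$ is the unique minimizer over $\mK$, and it is $1$-sparse. On $\mK$, the gradient of each piece has norm at most $5\alpha+h\sqrt m\le261\alpha k\sqrt m$.

Rescale the instance by $\rho:=8\sqrt{\epsilon/\alpha}$. By \eqref{eq:mkprop}, the gradient bound becomes $2088\sqrt{\alpha\epsilon mk^2}\le G$. If $T+1\le mk/8$, then also $T+1\le M/4$. Theorem~\ref{thm:hide}(B) and \eqref{eq:gap} then give expected error at least $\alpha\rho^2/32=2\epsilon$ on some instance. The claim follows from \eqref{eq:mkprop}.
\end{proof}

\begin{remark}
The instances in Theorem~\ref{thm:lbnonsmooth} have $\kappa=1$. For $\log\Lambda\le\log p\le\Lambda$, the theorem matches the leading term of Theorem~\ref{thm:nonsmooth} within a factor $O(\log\Lambda)$. For unrestricted $p$ it gives $\Omega(G^2/(\alpha\epsilon))$, even though the solution is $1$-sparse. Thus sparsity of the solution, which suffices for acceleration in Theorem~\ref{thm:smooth}, does not suffice without smoothness.
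\end{remark}

\end{document}
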